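# On the Limits of a Transformation Technique for Monotone Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim and Park (1996) proved that regressing the responses on the fitted values of a local linear smoother reduces the pointwise bias to fourth order. This paper finds the exact order of the estimator's best maximal integrated risk over monotone Hölder classes of every smoothness $s\ge0$. We assume an equispaced design, normal errors, kernels of logistic type and nonrandom bandwidths in $[n^{-1/3},n^{-1/10}]$, and we confine the second stage and the loss to an interior interval. The estimator attains the minimax rate if and only if $s\le2$. In particular, it attains $n^{-2/3}$ over uniformly bounded monotone functions, which no linear smoother does. Its rate stops improving at $n^{-5/6}$, and no such bandwidths do better even for the single function $(x-1/2)^3/6$.

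**Key Words:** Local linear regression; Generated regressor; Lower bound; Minimax rate.

## 1. INTRODUCTION

One way to reduce the bias of a kernel smoother is to apply it on a scale estimated from the data. This was developed for densities by Ruppert and Cline (1994) and Hössjer and Ruppert (1995), and for regression by Park *et al* (1997).

Kim and Park (1996) studied the version in which the responses are smoothed against the fitted values of a pilot estimator. For a monotone regression function $m$ with four derivatives, they obtained a pointwise expansion with bias of order $h^4$ and variance of order $(nh)^{-1}$. This corresponds to the rate $n^{-8/9}$. Their bias constant has $\{m'(x)\}^3$ in its denominator, so the expansion is not uniform over monotone functions.

We determine what the technique achieves uniformly, under the conditions listed in the abstract and stated fully in Section 2. For very smooth monotone functions its integrated risk has exact order $n^{-5/6}$. On the other hand, the smoothness assumption can be dropped altogether. With two global bandwidths the estimator attains the minimax rate $n^{-2/3}$ for bounded monotone functions, without a logarithmic factor. That rate is familiar for isotonic least squares (e.g. Zhang, 2002), but higher order kernels, local polynomials and double smoothing with nonrandom bandwidths cannot reach it.

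The existing theory of generated regressors (Mammen, Rothe and Schienle, 2012, Wu *et al*, 2026) does not give these results. It assumes that the transformed covariate has a regular density and that the pilot error is uniformly smaller than the second bandwidth. Both assumptions fail here. Closest in spirit are the preprocessed neighbourhood filters of Arias-Castro, Salmon and Willett (2012) and Salmon, Willett and Arias-Castro (2012). The risk bound in the latter paper includes the whole width of the strip in which the pilot blurs a jump. We show that, under monotonicity, the cost is only that width multiplied by the second bandwidth.

Section 2 defines the estimator, states the results and illustrates them. Section 3 contains the proofs.

## 2. THE ESTIMATOR

We observe
$$Y_i=m(x_i)+\epsilon_i,\qquad i=1,\dots,n.$$
Let $K_b(\cdot)=b^{-1}K(\cdot/b)$, and let $\hat m_b$ be the local linear estimator with weights $K_b(x-x_i)$. Put $\hat t=\hat m_b(x)$, and let $\hat t_i=\hat m_b^{(-i)}(x_i)$ be the fit at $x_i$ with the $i$th observation left out. The estimator $\hat m_{b,h}(x)$ is $p(\hat t)$, where the affine function $p$ minimises
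$$\sum_{n/4<i\le 3n/4}\{Y_i-p(\hat t_i)\}^2L_h(\hat t-\hat t_i).\tag{2.1}$$
This is estimator (2.1) of Kim and Park (1996), except that the sum is trimmed to exclude the boundary effects of the pilot. Let $I$ be the union of the cells $[(i-1)/n,i/n]$ with $n/4<i\le3n/4$, and let $\|\cdot\|$ be the norm of $L^2(I)$. The risk is
$$R(m;b,h)=E\|\hat m_{b,h}-m\|^2 .$$

Our assumptions are:

(i) $x_i=(2i-1)/2n$, and the $\epsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$ fixed;

(ii) $K$ and $L$ are positive, symmetric, infinitely differentiable densities, and each $A\in\{K,L\}$ satisfies $A(x)\le Ce^{-c|x|}$ and $|A^{(j)}|\le C_jA$ for all $j$;

(iii) $b$ and $h$ are nonrandom and lie in $[n^{-1/3},n^{-1/10}]$.

The logistic density satisfies (ii), while normal and compactly supported kernels do not. The ratio $b/h$ is unrestricted in (iii), and every infimum over $b,h$ below refers to that range.

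Let $\mathcal M_0$ be the class of nondecreasing functions from $[0,1]$ to $[-1,1]$. For $s=l+\alpha$, with $l\ge0$ an integer and $0<\alpha\le1$, let $\mathcal M_s$ consist of those $m\in\mathcal M_0$ for which
$$|m^{(j)}|\le1\quad(j\le l),\qquad |m^{(l)}(x)-m^{(l)}(y)|\le|x-y|^\alpha .$$
These classes decrease as $s$ increases. Define $\gamma=\gamma(s)$ by the following table.

| Smoothness | $\gamma$ | $n^{-\gamma/(\gamma+1)}$ | Minimax rate |
|---|---|---|---|
| $0\le s\le1$ | $2$ | $n^{-2/3}$ | $n^{-2/3}$ |
| $1\le s\le2$ | $2s$ | $n^{-2s/(2s+1)}$ | $n^{-2s/(2s+1)}$ |
| $2\le s\le4$ | $6-4/s$ | $n^{-(6s-4)/(7s-4)}$ | $n^{-2s/(2s+1)}$ |
| $s\ge4$ | $5$ | $n^{-5/6}$ | $n^{-2s/(2s+1)}$ |

**Theorem 1.** Under (i) to (iii), for every $s\ge0$,
$$\inf_{b,h}\ \sup_{m\in\mathcal M_s}R(m;b,h)\asymp n^{-\gamma/(\gamma+1)}.$$
This order is attained by $b=h=n^{-1/(\gamma+1)}$.

For $s>2$ the lower bound persists when the bandwidths are chosen with full knowledge of $m$.

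**Theorem 2.** Assume (i) to (iii), and let $n$ be large.

(a) The function $m(x)=(x-1/2)^3/6$ belongs to every $\mathcal M_s$, and for all $b,h$,
$$R(m;b,h)\ge c\{b^4h+(nb)^{-1}+(nh)^{-1}\}\ge c\,n^{-5/6}.$$

(b) For $2<s<4$ there are $m_n\in\mathcal M_s$ such that
$$\inf_{b,h}R(m_n;b,h)\ge c\,n^{-(6s-4)/(7s-4)}.$$

For comparison, if $0\le s<1$ and (i) holds, every estimator $\tilde m(x)=\sum_i\ell_i(x)Y_i$ with nonrandom $\ell_i$ satisfies
$$\sup_{m\in\mathcal M_s}E\|\tilde m-m\|^2\ge c\,n^{-(1+s)/(2+s)}.\tag{2.2}$$
Bounds of this kind are classical (e.g. Donoho and Johnstone, 1998), and we include a short proof. Thus the transformation beats every linear smoother when $s<1$, and loses to suitable local polynomials when $s>2$.

Two informal examples explain these rates. If $m$ has a unit jump, the pilot spreads it over a ramp of width $b$ but keeps the points roughly in order. A window of height $h$ covers a part of the ramp of width $bh$. The jump therefore costs $bh$ instead of $b$.

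For the cubic in Theorem 2(a), the pilot bias is proportional to $b^2(x-1/2)$. All points within about $h^{1/3}$ of $1/2$ fall into one window, so their biases cannot be corrected separately. This costs $b^4h$. In particular, the choice $b=h=n^{-1/9}$ suggested by the pointwise expansion has integrated risk at least $cn^{-5/9}$.

## 3. LEMMAS AND PROOFS

Throughout, $n$ is large and $m\in\mathcal M_0$. Positive constants $c,C$ do not depend on $n,m,b,h$. Terms of order $e^{-c/b}$ or $e^{-c/h}$ are called negligible. The letter $p$ denotes an affine function with slope $p'$, and osc denotes supremum minus infimum. Put
$$a=\min(b,h),\qquad \tau=(nb)^{-1/2},\qquad v=(na)^{-1/2}.$$
By (iii), $\tau\le v\le n^{-1/3}\le a$. By (ii),
$$K(x+y)\le e^{C|y|}K(x),\qquad L(x+y)\le e^{C|y|}L(x).\tag{3.1}$$

Extend $m$ by its end values outside $[0,1]$, and define
$$u=K_b*m,\qquad g=m-u,\qquad \xi(x)=n^{-1}\sum_{i=1}^nK_b(x-x_i)\epsilon_i,\qquad T=u+\xi .$$
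Let $\bar m$, $\epsilon$ and $\hat T$ be the step functions equal to $m(x_i)$, $\epsilon_i$ and $\hat t_i$ on the $i$th cell.

Divide $I$ into blocks $Q$ of equal length between $b$ and $2b$. Define three more step functions by setting, on each block,
$$U=\operatorname{osc}_Qu,\qquad Z=1+\tau^{-1}\sup_Q(|\xi|+b|\xi'|),\qquad \rho=Z\,(1+\tau/\operatorname{osc}_QT).$$
Since $u'(x)=\int K_b(x-z)\,dm(z)\ge0$, (3.1) gives $u'\asymp U/b$. Also $\int_IU\le4b$. Let $\Omega$ be the event that $\max_i|\epsilon_i|$ and $\max_I\rho$ are both at most $n^{1/100}$.

**Lemma 1.** *(Approximation of the pilot.)* For each $q$, $E\rho^q\le C_q$ and $P(\Omega^c)=O(n^{-q})$. On $\Omega$,
$$|\hat m_b-T|\le C\tau^2,\qquad |\hat T-T|\le C\tau^2(1+|\epsilon|)\quad\text{on } I,\tag{3.2}$$
and both bounds are at most $\tau$. Moreover, $E\,1_{\Omega^c}\|\hat m_{b,h}-m\|^2=O(n^{-1})$.

**Proof.** The normal variables $b^j\xi^{(j)}(x)$ have variance $O(\tau^2)$. Since $\sup_Q|F|\le b^{-1}\int_Q|F|+\int_Q|F'|$, all moments of $Z$ are bounded.

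Fix $k$, and let $y$ be the left end of $Q$. The vector with entries $\{T(y+jb/k)-T(y)\}/\tau$, $1\le j\le k$, is normal. Its covariance converges uniformly to $\sigma^2$ times the Gram matrix of the functions $K(\cdot+j/k)-K$. Taking Fourier transforms shows that these are linearly independent. The vector therefore has a bounded density, and $P(\operatorname{osc}_QT\le\tau r)\le C_kr^k$. This gives the moments of $\rho$. Markov's inequality and a union bound give the estimate of $P(\Omega^c)$.

For $x\in I$ and $j=0,1,2$, the midpoint rule gives
$$n^{-1}\sum_i\{(x-x_i)/b\}^jK_b(x-x_i)=\mu_j+O(\tau^4),\qquad \mu_j=\int y^jK(y)\,dy .$$
Hence the weight of $Y_i$ in $\hat m_b(x)$ is
$$n^{-1}K_b(x-x_i)\{1+O(\tau^4)(1+|x-x_i|/b)\}.$$
The function $K_b(x-\cdot)m$ has total variation $O(1/b)$. With $\epsilon^*=1+\max_i|\epsilon_i|$, it follows that $|\hat m_b-T|\le C(\tau^2+\tau^4\epsilon^*)$. The deletion formula for least squares reads
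$$\hat t_i=\hat m_b(x_i)-\frac{\omega_i}{1-\omega_i}\{Y_i-\hat m_b(x_i)\},$$
where $\omega_i=O(\tau^2)$ is the weight of $Y_i$ in $\hat m_b(x_i)$. Finally, $|T|+b|T'|$ is always at most $C\epsilon^*$, and is at most $C$ on $\Omega$. This proves (3.2).

For the last assertion, fix $x\in I$ and ten consecutive cells in $I$, one of which contains $x$. For these cells the preceding bounds give $|\hat t_i-\hat t|\le C\tau^2\epsilon^*$, so $L((\hat t-\hat t_i)/h)\ge ce^{-C\epsilon^*}$. Let $\Delta$ be the range of these ten $\hat t_i$. The weighted variance of the regressors in (2.1) is at least $cn^{-1}e^{-C\epsilon^*}\Delta^2$. Therefore
$$|\hat m_{b,h}(x)|\le Cne^{C\epsilon^*}(1+\Delta^{-1}).$$
Given the other errors, the ten $\hat t_i$ are affine in their own ten errors, with matrix $\tau^2K(0)\{\mathbf 1\mathbf 1^{\top}-\mathrm{Id}+o(1)\}$. The matrix in braces has a bounded inverse, so $P(\Delta\le\tau^2r)\le Cr^9$. Also $Ee^{C\epsilon^*}=O(n)$. Thus $E\hat m_{b,h}(x)^4\le n^C$, and the Cauchy–Schwarz inequality completes the proof. ∎

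For real $t$ define
$$w_t=L((t-T)/h),\qquad \hat w_t=L((t-\hat T)/h),\qquad \|z\|_t^2=\int_Iw_tz^2 .$$
By (3.1), $w_t\asymp w_{t'}$ when $|t-t'|\le Ch$, and $\hat w_t\asymp w_t$ on $\Omega$. Put $\nu=\min(h,U+\tau)$, so that $\tau\le\nu\le h$.

**Lemma 2.** *(Spread of the transformed design.)* For all $t$, $p$ and $Q$,
$$\nu^2p'^2\int_Qw_t\le C\rho^3\int_Qw_t\,p(T)^2.\tag{3.3}$$
On $\Omega$, we have $\|p(\hat T)\|_t\asymp\|p(T)\|_t\asymp\|p(\hat m_b)\|_t$.

**Proof.** Let $G=T(Q)$ and $d=\min(|G|,h)$. Cut $G$ into pieces of length between $d/2$ and $d$. On each piece the kernel varies by a bounded factor, so
$$\int_GL\Big(\frac{t-y}h\Big)p(y)^2dy\ \ge\ cd^2p'^2\int_GL\Big(\frac{t-y}h\Big)dy\ \ge\ cd^3p'^2\sup_Qw_t .$$
Suppose that $U\ge C_0\tau Z$, where $C_0$ is a large constant. Then $T'\asymp U/b$ on $Q$ and $d\asymp\nu$. Substituting $y=T(x)$ in the first inequality gives (3.3).

Otherwise $|T'|\le C\tau Z/b$ and $\nu\le C\tau Z$. Since $d\ge\min(|G|,\tau)\ge\tau Z/\rho$, we obtain
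$$\int_Qw_tp(T)^2\ge\frac{cb}{\tau Z}\,d^3p'^2\sup_Qw_t\ge c(\tau Z)^2\rho^{-3}p'^2\int_Qw_t ,$$
which again gives (3.3).

On $\Omega$, (3.2) and (3.3) yield
$$\|p(\hat T)-p(T)\|_t^2\le C\tau^2n^{1/20}\|p(T)\|_t^2=o(1)\|p(T)\|_t^2 .$$
The same holds with $\hat m_b$ in place of $\hat T$. ∎

The weights at the second stage depend on the errors that they average. The next lemma handles this dependence without expanding the weights about their noiseless values.

**Lemma 3.** *(Domination of the errors.)* There is a random function $\eta$ with $(E\eta^4)^{1/2}\le C\tau^2(1+U/h)$ on $I$ such that, on $\Omega$, for all $t$ and $p$,
$$\Big|\int_I\hat w_t\,p(\hat T)\,\epsilon\Big|\le\|\eta\|_t\,\|p(T)\|_t .$$

**Proof.** Write $F=w_tp(T)$ and $\bar F=w_t\{|p(T)|+\nu|p'|\}$. By (3.1) and (3.2),
$$|\hat w_tp(\hat T)-F|\le C\tau(1+|\epsilon|)\bar F .$$
Divide each block into $\lceil1+U/h\rceil$ equal intervals $J$. On such an interval,
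$$|J||T'|\le C\frac{U+\tau Z}{1+U/h}\le CZ\nu ,$$
and hence $|J||F'|\le CZ\bar F$.

Let $M_J$ be the supremum of $|\int_{J'}\epsilon|$ over subintervals $J'$ of $J$. Integration by parts from a point where $|F|$ is smallest gives
$$\Big|\int_JF\epsilon\Big|\le M_J\Big(\min_J|F|+\int_J|F'|\Big)\le CZ\frac{M_J}{|J|}\int_J\bar F .$$
By (3.3), $\int_I\bar F^2/(w_t\rho^3)\le C\|p(T)\|_t^2$. The Cauchy–Schwarz inequality now proves the stated bound with
$$\eta=C\rho^{3/2}\{ZM_J/|J|+\tau(1+\epsilon^2)\}\quad\text{on }J .$$
Doob's inequality gives $EM_J^8\le C(|J|/n)^4$, and $(n|J|)^{-1}\le C\tau^2(1+U/h)$. The moment bound follows from Lemma 1. ∎

For $z\in L^2(I)$, let $p_t^z$ minimise $\int_I\hat w_t\{z-p(\hat T)\}^2$, and put $Sz(x)=p^z_{\hat t}(\hat t)$. The random operator $S$ is linear and maps $p(\hat T)$ to $p(\hat m_b)$. Since $\hat m_{b,h}=S(\bar m+\epsilon)$,
$$\hat m_{b,h}-m=(Sg-g)+V,\tag{3.4}$$
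where
$$V=S\epsilon+S\zeta+\hat m_b-u,\qquad \zeta=\bar m-m+u-\hat T .$$
Define also
$$\Lambda(x)=\sup_{p\ne0}\frac{p(\hat t)^2}{\|p(T)\|_{\hat t}^2},\qquad A_k=\{x\in I:\ kh\le\hat m_b(x)<(k+1)h\}.$$

**Lemma 4.** *(Stability of the second stage.)* On $\Omega$, for all $z$, $x\in I$ and integers $k$,
$$Sz(x)^2\le C\Lambda(x)\|z\|_{\hat t}^2,\qquad S\epsilon(x)^2\le C\Lambda(x)\|\eta\|_{\hat t}^2,\qquad \int_{A_k}\Lambda\le C.\tag{3.5}$$
Furthermore, $E\,1_\Omega(\|V\|^2+\|Su-u\|^2)\le Cv^2$.

**Proof.** The normal equations and Lemmas 2 and 3 give
$$\|p_t^z(T)\|_t\le C\|z\|_t,\qquad \|p_t^\epsilon(T)\|_t\le C\|\eta\|_t .$$
These imply the first two inequalities. For the third, take affine $e_1,e_2$ such that $e_1(T),e_2(T)$ are orthonormal for $\|\cdot\|_{kh}$. On $A_k$ we have $w_{kh}\ge c$ and $\Lambda\le C\sum_je_j(\hat m_b)^2$. By Lemma 2,
$$\int_{A_k}\Lambda\le C\sum_j\|e_j(\hat m_b)\|_{kh}^2\le C .$$

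Since $\sum_kw_{kh}\le C$, integrating over each $A_k$ and summing gives $\|Sz\|\le C\|z\|$ and $\|S\epsilon\|\le C\|\eta\|$. Now $E\|\eta\|^2\le C\tau^2(1+b/h)\le Cv^2$, and monotonicity gives $\|\bar m-m\|^2\le4/n$. On $\Omega$, both $|\hat T-u|$ and $|\hat m_b-u|$ are at most $|\xi|+\tau$. The last assertion follows, because $Su-u=S(u-\hat T)+\hat m_b-u$. ∎

For a bounded function $z$ put
$$\Phi_z(H)=\sup\sum_G|G|(\operatorname{osc}_Gz)^2 .$$
The supremum is over finite families of nonoverlapping closed intervals $G\subset I$ with $\operatorname{osc}_Gu\le H$.

**Lemma 5.** *(Oscillation within windows.)*

(a) For $m\in\mathcal M_0$, $\Phi_m(H)\le C(H^2+bH)$.

(b) For $m\in\mathcal M_s$ with $1<s\le2$, $\Phi_g(H)\le Cb^{2s}$.

(c) For $m\in\mathcal M_s$ with $2<s\le4$, $\Phi_g(H)\le C\{b^{2s}+b^4(H+b^2)^{2-4/s}\}$.

**Proof.** For (a), note that
$$H\ge\int_G\int_GK_b(y-z)\,dy\,dm(z)\ge c\min(1,|G|/b)\operatorname{osc}_Gm .$$
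Thus $|G|(\operatorname{osc}_Gm)^2$ is at most $CH^2|G|$ if $|G|\ge b$, and at most $CbH\operatorname{osc}_Gm$ otherwise. The oscillations of $m$ sum to at most 2, which proves (a). Part (b) follows from $|g|\le Cb^s$.

For (c), Taylor's theorem gives $g=-\frac12\mu_2b^2m''+O(b^s)$ on $I$. Hence $\operatorname{osc}_Gm\le\lambda^s$, where $\lambda^s=H+Cb^2$. It suffices to prove
$$\sum_G|G|(\operatorname{osc}_Gm'')^2\le C\lambda^{2s-4}.\tag{3.6}$$

If $|G|\ge\lambda$, each $x\in G$ lies in a subinterval of length $\lambda$. There the Taylor polynomial of $m$ at $x$ has oscillation $O(\lambda^s)$. Equivalence of norms on polynomials gives $|m''(x)|\le C\lambda^{s-2}$. If $|G|<\lambda$, then $\operatorname{osc}_Gm''\le8\lambda^{s-2}$ provided that $s\le3$, or that $s>3$ and $\max_G|m'''|\le8\lambda^{s-3}$. All these intervals together satisfy (3.6).

For the remaining intervals, put $\alpha=s-3\in(0,1]$. Group them according to
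$$\beta<\max_G|m'''|\le2\beta,\qquad \beta=2^j\lambda^\alpha<1,\quad j\ge3 .$$
Given $\beta$, let $\ell=(\beta/8)^{1/\alpha}\ge\lambda$. Cut $[0,1]$ into equal intervals $W$ of length between $\ell/2$ and $\ell$. Assign each $G$ in the group to a $W$ containing a point at which $\max_G|m'''|$ is attained.

If $W$ receives an interval, then $\beta/2\le|m'''|\le3\beta$ on the $\ell$-neighbourhood of $W$ in $[0,1]$. This neighbourhood contains every interval assigned to $W$. Within it,
$$|\{m'\le y\}|\le C(y/\beta)^{1/2}.\tag{3.7}$$
This is the usual sublevel set estimate (see Carbery, Christ and Wright, 1999). Indeed, a closed set of measure $2d$ contains three points at mutual distances at least $d$. If $0\le m'\le y$ at these points, the second divided difference of $m'$ has modulus between $\beta/4$ and $2y/d^2$.

Let $d_1\ge d_2\ge\cdots$ be the lengths of the intervals assigned to $W$. Since $m'\ge0$ and $\int_Gm'\le\lambda^s$, we have $m'\le2\lambda^s/d_i$ on at least half of each of the first $i$ intervals. By (3.7), $d_i^3\le C\lambda^s/(\beta i^2)$. Their contribution to (3.6) is therefore at most
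$$4\beta^2\sum_id_i^3\le C\beta\lambda^s\le C|W|\beta^{1-1/\alpha}\lambda^s\le C|W|\lambda^{2s-4}.$$
A point can lie in a receiving $W$ for at most three values of $\beta$, because $\beta/2\le|m'''|\le3\beta$ there. The receiving intervals thus have total length at most 3, and (3.6) follows. ∎

The next proof uses a superefficiency argument of the kind in Brown and Low (1996).

**Lemma 6.** *(Lower bound for the stochastic error.)* Fix $\theta>0$ and $C_0$. Let $m\in\mathcal M_1$ with $|m|\le1/2$. Suppose that $m'\ge\theta$ and $|g'|\le C_0v/h$ on $J_0=[0.62,0.74]$. Then $R(m;b,h)\ge cv^2$, where $c$ may depend on $\theta$ and $C_0$.

**Proof.** Fix $x\in[0.66,0.70]$ and $B>0$, and put
$$\psi(y)=v\{B-\theta|y-x|/(2a)\}_+,\qquad m^\dagger=m+\psi .$$
Since $v\le a$, for large $n$ the function $m^\dagger$ belongs to $\mathcal M_0$, has Lipschitz constant at most 2, and has slope at least $\theta/2$ on $J_0$. We claim that
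$$P_{m^\dagger}\{|\hat m_{b,h}(x)-m^\dagger(x)|\le C_1v\}\ge1/2\tag{3.8}$$
for large $n$, with $C_1$ independent of $B$ and $x$.

While proving (3.8), let all notation refer to $m^\dagger$, and put $t=u(x)$. Then $U\le Cb$, and $|u(y)-t|\ge c|y-x|$ on $I$. By (3.1) and $\tau\le h$,
$$\{Ew_t(y)^2\}^{1/2}\le Ce^{-c|y-x|/h}.$$
The function $\psi-K_b*\psi$ is bounded by $Cbv/a$ and has Lipschitz constant at most $Cv/a$. Using the first fact if $a=b$ and the second if $a=h$, we get
$$|g(y)-g(x)|\le Cv(1+|y-x|/h),\qquad y\in J_0 .$$
Also $(E\eta^4)^{1/2}\le Cv^2$, and $|\zeta|\le|\xi|+C\tau$ on $\Omega$. The contribution from outside $J_0$ is negligible, so
$$E\,1_\Omega\{\|\eta\|_t^2+\|\zeta\|_t^2+\|g-g(x)\|_t^2\}\le Chv^2.\tag{3.9}$$

Next, $E\xi^2\le C\tau^2$ and $ET'^2\le C$. We may therefore choose constants so that, with probability at least $3/4$, $\Omega$ occurs and
$$|\xi(x)|\le C\tau,\qquad T(x+C_2h)\ge T(x)+h,\qquad \int_x^{x+C_2h}T'^2\le Ch .$$
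On this event $|\hat t-t|\le C\tau$, and for every $p$,
$$h|p(\hat t)|\le C\int_{T(x)}^{T(x)+h}|p|\le C\int_x^{x+C_2h}w_t^{1/2}|p(T)||T'|\le Ch^{1/2}\|p(T)\|_t .$$
Thus $\Lambda(x)\le C/h$. Since $S$ preserves constants, (3.4), (3.5), (3.9) and Markov's inequality prove (3.8).

Now take $B=C_1+1$. The event $\{\hat m_{b,h}(x)-m(x)\ge v\}$ has probability at least $1/2$ under $m^\dagger$. Under $m$, the likelihood ratio has second moment
$$\exp\Big\{\sigma^{-2}\sum_i\psi(x_i)^2\Big\}\le\exp(Cnav^2)=e^C .$$
By the Cauchy–Schwarz inequality, the event has probability at least $c$ under $m$. Integration over $x$ finishes the proof. ∎

Given nonoverlapping intervals $J\subset I$ with union $D$, define a seminorm $\Gamma$ by
$$\Gamma(z)^2=\sum_J\inf_p\int_J\{z-p(\hat m_b)\}^2 .$$

**Lemma 7.** *(The second stage is nearly affine on short ranges.)* Suppose that $\Omega$ occurs, that $\sup_I|\xi|\le h$, and that $\operatorname{osc}_J\hat m_b\le\delta h$ for every $J$, where $\delta\le1$. Then
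$$\Gamma(Sg)^2\le C\delta^2\int_Ig(y)^2\exp\{-c\operatorname{dist}(u(y),u(D))/h\}\,dy .$$

**Proof.** Fix $t_J\in\hat m_b(J)$. For $x\in J$, put $t=\hat m_b(x)$ and $q=p_t^g-p_{t_J}^g$. Then $|\hat w_t-\hat w_{t_J}|\le C\delta w_t$. The normal equations at $t$ and $t_J$ give
$$\int_I\hat w_t\,q(\hat T)^2=\int_I(\hat w_t-\hat w_{t_J})\{g-p^g_{t_J}(\hat T)\}\,q(\hat T)\le C\delta\|g\|_t\|q(T)\|_t .$$
By Lemma 2, $\|q(T)\|_t\le C\delta\|g\|_t$, and so
$$\{Sg(x)-p_{t_J}^g(\hat m_b(x))\}^2\le C\delta^2\Lambda(x)\|g\|_t^2 .$$
By (3.5), $\Gamma(Sg)^2\le C\delta^2\sum_k\|g\|_{kh}^2$, where the sum is over those $k$ for which $A_k$ meets $D$. Each such $kh$ lies within $3h$ of $u(D)$. The exponential tails of $L$ now give the result. ∎

**Proposition.** For every $s\ge0$,
$$\sup_{m\in\mathcal M_s}R(m;b,h)\le C\{\max(b,h)^\gamma+v^2\}.$$

**Proof.** We have $Sg-g=(Sm-m)-(Su-u)$. By (3.4) and Lemmas 1 and 4, for either $z=g$ or $z=m$,
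$$R(m;b,h)\le Cv^2+CE\,1_\Omega\|Sz-z\|^2 .$$
Let $y_k$ minimise $|u-kh|$ on $I$. Since $S$ preserves constants and $w_{kh}\ge c$ on $A_k$, (3.5) gives, on $\Omega$,
$$\int_{A_k}(Sz-z)^2\le C\|z-z(y_k)\|_{kh}^2 .$$
The set $G_{kj}=\{x\in I:|u(x)-kh|\le jh\}$ is either empty or an interval containing $y_k$. By (3.1) and $\tau\le h$,
$$Ew_{kh}\le CL(k-u/h)\le C\sum_{j\ge1}e^{-cj}1_{G_{kj}} .$$
For fixed $j$, the $G_{kj}$ split into $2j+1$ disjoint families according to the residue of $k$. Consequently
$$E\,1_\Omega\|Sz-z\|^2\le C\sum_{j\ge1}(2j+1)e^{-cj}\Phi_z(2jh).$$
Apply Lemma 5, with $z=m$ for $s\le1$ and $z=g$ for $1<s\le4$, noting that $2s\ge6-4/s$ when $s\ge2$. For $s>4$, use $\mathcal M_s\subset\mathcal M_4$. ∎

**Proof of Theorem 2.** By (3.4), Lemma 4 and the triangle inequality,
$$R(m;b,h)\ge\tfrac12E\,1_\Omega\|Sg-g\|^2-Cv^2,\qquad \|Sg-g\|\ge\Gamma(g)-\Gamma(Sg).\tag{3.10}$$
It is enough to show that every sequence $(n,b,h)$ with $n\to\infty$ has a subsequence along which the asserted bound holds with some positive constant.

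(a) Write $y=x-1/2$. On $I$, up to terms that are negligible together with their derivatives,
$$u=y^3/6+\mu_2b^2y/2,\qquad g=-\mu_2b^2y/2 .$$
If $b^4h/v^2$ is bounded, then $|g'|\le Cv/h$. Lemma 6 gives $R\ge cv^2\ge c'(b^4h+v^2)$.

Suppose instead that $b^4h/v^2\to\infty$, so that $nb^4h^2\to\infty$. By (iii),
$$\frac{b^6}{h^2}=\frac{nb^{10}}{nb^4h^2}\to0,\qquad \frac{\tau^2}{h^2}=\frac{b^3}{nb^4h^2}=o(n^{-3/10}).$$
Hence $|\xi|+|\hat m_b-u|=o(h)$ uniformly on $\Omega$.

Fix $\delta\in(0,1]$, put $\ell=(\delta h)^{1/3}$, and take the single interval $J=\{|y|\le\ell\}$. With $y=\ell r$, uniformly on $\Omega$ and for $|r|\le1$,
$$\hat m_b/(\delta h)\to r^3/6,\qquad g/(b^2\ell)\to-\mu_2r/2 .$$
The functions $1,r,r^3$ are linearly independent. So eventually $\Gamma(g)^2\ge cb^4\ell^3=c\delta b^4h$, with $c$ independent of $\delta$. Lemma 7 gives
$$\Gamma(Sg)^2\le C\delta^2b^4\int y^2e^{-c|y|^3/h}dy\le C\delta^2b^4h .$$
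For small $\delta$, (3.10) yields $R\ge c(b^4h+v^2)$. Finally,
$$b^4h+v^2\ge a^5+(na)^{-1}\ge n^{-5/6}.$$

(b) Put $\lambda=n^{-1/(7s-4)}$. The asserted rate is $\lambda^{6s-4}=(n\lambda^s)^{-1}$, and $b/\lambda\to0$ by (iii).

Choose a nondecreasing $m_0$ with a Lipschitz third derivative, equal to $(x-1/2)_+^4$ on $[0,0.55]$ and linear with positive slope on $[0.6,1]$. Choose a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,0.5]$ and to 0 on $[0.6,1]$. For a small fixed $c_0>0$, define
$$m_n(x)=c_0\{m_0(x)+2\lambda^{s-1}x+\lambda^s\chi(x)\sin(x/\lambda)\}.$$
The sum of the last two terms in braces is increasing and has bounded Hölder norm of order $s$. Thus $m_n\in\mathcal M_s$ and $|m_n|\le1/2$.

If $a/\lambda^s$ is bounded, apply Lemma 6. Since $g'$ is negligible on $J_0$, it gives $R\ge cv^2\ge c'\lambda^{6s-4}$.

Suppose that $a/\lambda^s\to\infty$. Then $\tau\le v\le\lambda^{3s-2}\le n^{-1/5}\lambda^s$, so $|\xi|+|\hat m_b-u|=o(\lambda^s)$ on $\Omega$. Let $J$ range over the periods $[2\pi j\lambda,2\pi(j+1)\lambda]$ contained in $[0.3,0.4]$. There, up to negligible terms,
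$$u=c_0\{2\lambda^{s-1}x+\kappa\lambda^s\sin(x/\lambda)\},\qquad g=c_0(1-\kappa)\lambda^s\sin(x/\lambda),$$
where $\kappa=\int K(y)\cos(by/\lambda)\,dy$ and $1-\kappa\asymp b^2/\lambda^2$. The functions $1$, $2r+\sin r$ and $\sin r$ are linearly independent on $[0,2\pi]$. Hence, on $\Omega$,
$$\Gamma(g)^2\ge cb^4\lambda^{2s-4}.$$

On all of $I$, Taylor's theorem and $b^2\le\lambda^{s-2}$ give
$$|g(x)|\le Cb^2\{\lambda^{s-2}+(x-1/2)_+^2\}.$$
Also $K_b*m_0\ge m_0/2$, and $K_b*m_0$ is negligible on $D$. It follows that $\operatorname{dist}(u(x),u(D))\ge c(x-1/2)_+^4-h$. Lemma 7, with $\delta=C\lambda^s/h\to0$, now gives
$$\Gamma(Sg)^2\le C\delta^2b^4(\lambda^{2s-4}+h^{5/4})=o(b^4\lambda^{2s-4}),$$
because $\delta^2h^{5/4}\le C\lambda^{2s-3s/4}$ and $3s/4<4$. Since $b^4\lambda^{2s-4}/\lambda^{6s-4}\to\infty$ and $v^2\le\lambda^{6s-4}$, (3.10) completes the proof. ∎

**Proof of Theorem 1.** The Proposition gives the upper bound, and Theorem 2 gives the lower bound for $s>2$.

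For the rest we use a classical fact (Tsybakov, 2009, Sections 1.6 and 2.6). Under (i), the minimax integrated squared error on an interval, over a Hölder ball of order $r$ and fixed radius, has order $n^{-2r/(2r+1)}$. The class $\mathcal M_s$ contains $x/2+\phi$ for every $\phi$ in the Hölder ball of order $\max(s,1)$ and radius $1/2$. This gives the lower bound for $s\le2$. Together with the Proposition, the same fact also justifies the last column of the table. ∎

**Proof of (2.2).** Let $R^*$ be the maximal risk of $\tilde m$, and write $\mathsf A\phi=\sum_i\ell_i\,\phi(x_i)$. Put $N=\lceil n^{1/(2+s)}\rceil$ and $q=\lceil N^{1-s}\rceil$. Let $\phi_1,\dots,\phi_N$ be tent functions of height $c_0N^{-s}$ on consecutive equal subintervals of $[0.3,0.7]$.

Consider a signed sum of the $\phi_j$ over one residue class modulo $q$. Its variation on an interval of length $d$ is at most
$$Cc_0\min(N^{1-s}d,\ N^{-s}+d)\le Cc_0d^s .$$
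For small $c_0$ it is therefore a difference of two members of $\mathcal M_s$, and its squared bias is at most $4R^*$. Averaging over signs and summing over residue classes gives
$$\sum_j\|\mathsf A\phi_j-\phi_j\|^2\le4qR^* .$$
Bessel's inequality and $\sigma^2\sum_i\|\ell_i\|^2\le R^*$ give $\sum_j\|\mathsf A\phi_j\|^2\le CnN^{-2s-1}R^*$. Thus
$$N^{-2s}\le C\sum_j\|\phi_j\|^2\le CN^{1-s}R^*,$$
which is (2.2). ∎
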